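# A Mertens–Zamir Theorem for Competing Teams with Fixed Types and Public Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kartik, Nayyar and Mitra bound the upper and lower values of a zero-sum game between teams by two dynamic programs on the common information belief. We ask whether these bounds become exact, per stage, as the horizon $T$ grows. We answer this for finite games in which every player has a fixed private type and at least two actions, and all actions are public. The two values and the two bounds, divided by $T$, converge at rate $O(T^{-1/7})$, and each limit solves a Mertens–Zamir system. For the dynamic programs, convexity and concavity are imposed one player at a time. For the true values, the team that chooses its strategy second acts as a single player who knows all of its types. When the support of the prior is a product across the two teams, the upper program is asymptotically exact for every cost if and only if some maximizing player knows all the types in its team. With two players per team and costs in $[0,1]$, the four limits can be any strictly increasing numbers in $(0,1)$.

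## I. Introduction

Teammates who hold different information can share it through their actions. When an opposing team watches those actions, each signal also informs the opponent. For long games with one player on each side, this trade-off is described by the theory of repeated games with incomplete information. Less is known when each side has several players and no private channel.

Kartik, Nayyar and Mitra [1] study finite-horizon zero-sum games $\mathscr G$ between teams whose players randomize independently. Building on [2], they form an expanded game $\mathscr G_e$ in which the decision rules of each stage are published after that stage. Its upper and lower values are given by dynamic programs (DPs) on the common information belief (CIB), and

$$S^l(\mathscr G)\le S^l(\mathscr G_e)\le S^u(\mathscr G_e)\le S^u(\mathscr G).\tag{1}$$

They show that the last inequality is an equality when only the minimizing team controls the CIB. We ask whether the two outer gaps in (1) are merely start-up effects. If private information is drawn once, only a bounded amount of it can ever be revealed. One might therefore expect the gaps to be negligible per stage in a long game.

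This expectation is false. In $S^u(\mathscr G)$, the maximizing team chooses its strategy second. It can pick a code that the opposing strategy does not decipher, share its types in a few stages, and then act as one player. In $\mathscr G_e$ the code is published. We prove that, with fixed types and public actions, this accounts for the entire long-run difference between the two upper values.

*a) Related Work on Games:* For two players, the limit value was found by Aumann and Maschler [3] when one player is informed, and by Mertens and Zamir [4] when both are. The error is $O(T^{-1/2})$, and this order can occur [5].

The closest extension is due to Laraki and Renault [6]. They prove convergence and a Mertens–Zamir characterization for strongly acyclic, nonexpansive gambling games, where each side moves its own publicly observed state. Our system (4) is of the kind they study, and their theorem suggests the limits of the two DPs. It gives no rate. It also does not cover $\mathscr G$, which may have no value and in which a team cannot observe the belief induced by the opposing strategy.

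Separate convexity as a description of public conversation goes back to Aumann and Hart [7]. Paes Leme et al. [8] show that such conversations can be weaker than a mediator, and Braverman and Schneider [9] bound the loss from truncating them when the objective is information cost. Other work treats team min-max values in one-shot games [10], secret correlation through imperfect monitoring [11], belief-free punishments in $N$-player games [12], and cryptographic emulation of a mediator [13]. To our knowledge, the long-run limits of the values in (1) have not been determined for privately informed teams.

*b) Contributions:* All results concern fixed types, public actions, and at least two actions per player.

(i) We identify the limits of all four quantities in (1). The exponent in our convergence rate does not depend on the numbers of players and types.

(ii) We show that the upper DP of [1] gives the true long-run upper value once the maximizing team is merged into one player.

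(iii) For priors whose support is a product across the teams, we determine exactly when this merging is unnecessary for all costs.

(iv) We show that every strictly increasing quadruple in $(0,1)$ occurs as the four limits.

*c) Notation:* For a finite set $\mathcal A$, $\Delta\mathcal A$ is the set of distributions on it. For vectors, $\|\cdot\|$ is the $\ell_1$ norm and $|\cdot|$ is the Euclidean norm. A tuple of distributions is treated as one vector, and its components are called *blocks*. The letter $C$ denotes constants that depend only on the type sets.

## II. Problem Formulation

Team $i\in\{1,2\}$ has $N_i$ players. Player $j$ of Team $i$ has a finite type set $\mathcal X^{i,j}$ and a finite action set $\mathcal U^{i,j}$. Write $X^i\in\mathcal X^i$ for the types of Team $i$ and $U^i_t\in\mathcal U^i$ for its actions at time $t$. Let $X=(X^1,X^2)$ and $D=\sum_{i,j}|\mathcal X^{i,j}|$.

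*a) Information Structure:* The following assumption holds throughout.

**Assumption 1.** *The state $X$ is drawn once from a prior $\pi$. At time $t$, Player $j$ of Team $i$ knows its own type $X^{i,j}$ and all past actions, and nothing else. Every player has at least two actions.*

We label two actions of each player $0$ and $1$.

*b) Strategies and Values:* Players use behavioral strategies and randomize independently. Team 1 minimizes, and Team 2 maximizes,

$$J(g^1,g^2)=\mathbb E^{g^1,g^2}\sum_{t=1}^T c(X,U^1_t,U^2_t).$$

This is the game $\mathscr G^T$. Its values are $S^u(\mathscr G^T)=\min_{g^1}\max_{g^2}J$ and $S^l(\mathscr G^T)=\max_{g^2}\min_{g^1}J$.

A *prescription* $\gamma^i$ consists of one map $\mathcal X^{i,j}\to\Delta\mathcal U^{i,j}$ for each player of Team $i$. In the expanded game $\mathscr G^T_e$, each team selects a prescription at every stage as a function of all past actions and prescriptions. Set $V^u_0=0$ and

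$$V^u_t(\pi)=\min_{\gamma^1}\max_{\gamma^2}\ \mathbb E\big[c(X,U^1,U^2)+V^u_{t-1}(\pi')\big],\tag{2}$$

where $X\sim\pi$, the actions follow the prescriptions, and $\pi'$ is the law of $X$ given the actions. Define $V^l_t$ in the same way with $\max_{\gamma^2}\min_{\gamma^1}$. Here $t$ counts the remaining stages.

We use two results from [1, Theorems 1 and 2]: the chain (1), and the identities $S^u(\mathscr G_e^T)=V_T^u(\pi)$ and $S^l(\mathscr G_e^T)=V_T^l(\pi)$.

A classical change of measure [3] removes correlation between types.

**Lemma 1.** *Suppose the support of $\tilde\pi$ contains that of $\pi$. Replacing $\pi$ by $\tilde\pi$, and $c(x,\cdot)$ by $c(x,\cdot)\pi(x)/\tilde\pi(x)$ on the support of $\tilde\pi$, leaves all four quantities in (1) unchanged.*

*Proof.* In both games, the law of play given $X=x$ depends only on $x$ and the strategies. Hence every strategy profile keeps its expected cost. ∎

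By taking $\tilde\pi$ uniform and rescaling costs affinely, we may always assume that types are independent and $0\le c\le1$.

## III. The Long-run Values

With independent types, the CIB is always a product distribution. We write it as $(p,q)\in\mathcal P\times\mathcal Q$, where

$$\mathcal P=\prod_j\Delta\mathcal X^{1,j},\qquad \mathcal Q=\prod_j\Delta\mathcal X^{2,j}.$$

We also need the sets of joint beliefs $\hat{\mathcal P}=\Delta\mathcal X^1$ and $\hat{\mathcal Q}=\Delta\mathcal X^2$. Each of these has a single block. Taking products embeds $\mathcal P$ in $\hat{\mathcal P}$ and $\mathcal Q$ in $\hat{\mathcal Q}$.

Let $a\in\prod_j\Delta\mathcal U^{1,j}$ and $b\in\prod_j\Delta\mathcal U^{2,j}$ be mixed actions that ignore types, and let $c(p,q,a,b)$ be their expected cost. The *non-revealing values* are

$$r^u(p,q)=\min_a\max_b c(p,q,a,b),\qquad r^l(p,q)=\max_b\min_a c(p,q,a,b).\tag{3}$$

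Call a function *regular* if it takes values in $[0,1]$ and is 1-Lipschitz for $\|\cdot\|$. Both functions in (3) are regular, on product beliefs and on joint beliefs.

### A. The Functional Equations

**Definition 1.** A function on $\mathcal P\times\mathcal Q$ is *$p$-convex* if it is convex in each block of $p$ when all other blocks are fixed. We define *$q$-concave* similarly. Let $\operatorname{Vex}f$ be the largest $p$-convex function below $f$, and $\operatorname{Cav}f$ the smallest $q$-concave function above $f$. A *solution for $r$* is a regular function $v$ with

$$v=\operatorname{Vex}\max(r,v),\qquad v=\operatorname{Cav}\min(r,v).\tag{4}$$

The definition also applies with $\hat{\mathcal P}$ or $\hat{\mathcal Q}$ as a factor. On that factor it uses ordinary convexity or concavity.

**Lemma 2** (Proof in App. A). *Every regular $r$ has a solution.*

**Theorem 1** (Proof in App. C). *Let Assumption 1 hold, with independent types distributed as $(p,q)$ and $0\le c\le 1$. In each row below, system (4) has exactly one solution $v$, and*

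$$\big|\,S/T-v(p,q)\,\big|\le C\,T^{-1/7}\qquad\text{for all }T\ge1 .$$

| $S$ | $r$ | Domain of (4) |
|---|---|---|
| $S^l(\mathscr G^T)$ | $r^l$ | $\hat{\mathcal P}\times\mathcal Q$ |
| $S^l(\mathscr G_e^T)$ | $r^l$ | $\mathcal P\times\mathcal Q$ |
| $S^u(\mathscr G_e^T)$ | $r^u$ | $\mathcal P\times\mathcal Q$ |
| $S^u(\mathscr G^T)$ | $r^u$ | $\mathcal P\times\hat{\mathcal Q}$ |

By Lemma 1, the four limits exist, with the same order of error, for every prior and cost. With one player per team, all four systems reduce to that of [4]. With $N_2=1$, the last row gives the long-run min-max level of one player against any number of privately informed opponents.

Let $\hat{\mathscr G}^T$ be the *merged game*, in which Team 2 is a single player with type $X^2$ and action $U^2_t$. Merging does not change $r^u$, because the inner maximum in (3) is attained at a pure action profile. Hence the third row for $\hat{\mathscr G}^T$ has the same system as the fourth row for $\mathscr G^T$. Together with Lemma 1, this gives the following.

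**Corollary 1.** *Under Assumption 1, for every prior and cost, $S^u(\mathscr G^T)=S^u(\hat{\mathscr G}^T_e)+O(T^{6/7})$.*

### B. Signaling One Bit at a Time

A *split* of $p\in\mathcal P$ is a convex combination $p=\lambda_0p_0+\lambda_1p_1$ in which $p_0,p_1\in\mathcal P$ agree with $p$ outside a single block $j$. Player $j$ implements it by playing action $k\in\{0,1\}$ with probability $\lambda_kp_k^j(x)/p^j(x)$ when its type is $x$. For continuous $f$, let

$$\mathsf Mf(p,q)=\min_{\text{splits of }p}\ \lambda_0f(p_0,q)+\lambda_1f(p_1,q).$$

The envelope $\operatorname{Vex}$ may require an unbounded number of splits by alternating players. Each split uses a stage, and the conversation may have to restart whenever Team 2 moves $q$. The next lemma controls this cost.

**Lemma 3** (Proof in App. B). *There is $\kappa>0$, depending only on the type sets, with the following property. If $v$ is a solution for a regular $r$ and $0<\delta\le1$, then there is a continuous $q$-concave $f$ with $v-D\delta\le f\le v$ such that, at every $(p,q)$,*

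$$\text{(a)}\quad r\le f+4D\delta\qquad\text{or}\qquad\text{(b)}\quad \mathsf Mf\le f-\kappa\delta^7 .$$

In case (a), Team 1 can afford to ignore its types. In case (b), one public bit lowers the expected value of $f$ by a fixed amount. This pays for the lost stage if enough stages remain.

## IV. When the Dynamic Program Is Asymptotically Exact

We now allow correlated types. Let $\Omega^i$ be the support of $X^i$. Say that Team 2 has a *best-informed player* if, for some $j$, the map $x^2\mapsto x^{2,j}$ is injective on $\Omega^2$.

**Theorem 2** (Proof in App. D). *Fix the type sets and the prior, and consider games satisfying Assumption 1.*

1. *If Team 2 has a best-informed player, then $S^u(\mathscr G^T)-S^u(\mathscr G_e^T)=O(T^{6/7})$ for all action sets and costs.*
2. *If Team 2 has no such player and the prior has support $\Omega^1\times\Omega^2$, then there are action sets and a cost for which*
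$$\lim_{T\to\infty}\big(S^u(\mathscr G^T)-S^u(\mathscr G_e^T)\big)/T>0 .$$

Part 1 allows both teams to control the CIB, so it covers games outside the exactness result of [1]. For a prior of full support, the criterion says that at most one player of Team 2 has more than one type. Exchanging the teams gives the corresponding statement for lower values.

## V. Special Cases and Examples

If Team 2 has no private information, then $\mathcal Q$ is a point and (4) gives $v=\operatorname{Vex}r$. If, in addition, Team 1 has only one informed player, this is the ordinary convex envelope. This covers the signaler, defender and attacker of [1] when the hidden state is fixed and only actions are observed.

In the two examples below, $k\ge2$ and each team has two players. Any player whose action is not specified has two actions that do not affect the cost. We list the four limits in the order of (1).

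*a) Revealing only a sum:* Team 1 is uninformed. The types $X^{2,1},X^{2,2}$ are independent and uniform on $\mathbb Z_{k^2}$. One player of Team 1 names a $k$-element set $A$, and one player of Team 2 names $s\in\mathbb Z_{k^2}$. The cost is

$$\mathbf 1\{s=X^{2,1}+X^{2,2},\ X^{2,1}\notin A\}.$$

At a product belief $q$, let $A$ contain the $k$ most likely values of $X^{2,1}$. The expected cost is then $\sum_{x\notin A}q^1(x)q^2(s-x)\le1/k$. Hence $r^u\le 1/k$ on $\mathcal Q$, and the third limit is at most $1/k$.

In $\hat{\mathcal Q}$, the prior is the average of the uniform distributions on the sets $\{x+y=s\}$. At each of these, $r^u=1-1/k$. The solution is concave and at least $r^u$, so the fourth limit is at least $1-1/k$. Each limit is thus within $1/k$ of the corresponding entry of $(0,0,0,1)$.

*b) Meeting without shared randomness:* This example uses the one-shot gap of [10]. There are no private types. The players of Team 1 name $y^1,y^2\in\mathbb Z_{k^2}$, and one player of Team 2 names a $k$-element set $A$. The cost is $0$ if $y^1=y^2\notin A$, and $1$ otherwise.

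For any random $A$, some point is covered with probability at most $1/k$, so $r^l\le1/k$. Given mixed actions $a^1,a^2$, the numbers $m_y=\sqrt{a^1(y)a^2(y)}$ sum to at most $1$. Covering the $k$ largest leaves $\sum_{y\notin A}m_y^2\le1/k$, so $r^u\ge1-1/k$. The limits are $(r^l,r^l,r^u,r^u)$, which tends to $(0,0,1,1)$ as $k$ grows.

**Theorem 3** (Proof in App. E). *For any $0<s_1<s_2<s_3<s_4<1$, there is a game satisfying Assumption 1, with two players per team, possibly correlated types, and costs in $[0,1]$, whose four limits are $(s_1,s_2,s_3,s_4)$.*

## VI. Conclusions

With fixed types and public actions, the CIB based dynamic programs describe teams that must converse openly. In the true upper and lower values, the responding team can pool its information in secret. Merging that team removes the long-run discrepancy, which can otherwise approach the whole range of the cost.

We do not claim that the exponent $1/7$ is sharp. By [5], it cannot be improved beyond $1/2$. Evolving states and hidden actions are not covered by our proofs.

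## References

[1] D. Kartik, A. Nayyar and U. Mitra, "Common information belief based dynamic programs for stochastic zero-sum games with competing teams," arXiv:2102.05838, 2021.

[2] D. Kartik and A. Nayyar, "Upper and lower values in zero-sum stochastic games with asymmetric information," *Dynamic Games and Applications*, vol. 11, 2021.

[3] R. J. Aumann and M. Maschler, *Repeated Games with Incomplete Information*, MIT Press, 1995.

[4] J.-F. Mertens and S. Zamir, "The value of two-person zero-sum repeated games with lack of information on both sides," *Int. J. Game Theory*, vol. 1, 1971.

[5] S. Zamir, "On the relation between finitely and infinitely repeated games with incomplete information," *Int. J. Game Theory*, vol. 1, 1971.

[6] R. Laraki and J. Renault, "Acyclic gambling games," *Math. Oper. Res.*, vol. 45, 2020; arXiv:1702.06866.

[7] R. J. Aumann and S. Hart, "Bi-convexity and bi-martingales," *Israel J. Math.*, vol. 54, 1986.

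[8] R. Paes Leme, J. Schneider, H. Shang and S. Zheng, "Bayesian conversations," arXiv:2307.08827.

[9] M. Braverman and J. Schneider, "Information complexity is computable," *ICALP*, 2016.

[10] B. von Stengel and D. Koller, "Team-maxmin equilibria," *Games Econ. Behav.*, vol. 21, 1997.

[11] O. Gossner and T. Tomala, "Secret correlation in repeated games with imperfect monitoring," *Math. Oper. Res.*, vol. 32, 2007.

[12] J. Hörner, S. Lovo and T. Tomala, "Belief-free equilibria in games with incomplete information: Characterization and existence," *J. Econ. Theory*, vol. 146, 2011.

[13] L. Carminati, B. H. Zhang, G. Farina, N. Gatti and T. Sandholm, "Hidden-role games: Equilibrium concepts and computation," arXiv:2308.16017.

[14] R. Laraki, "The splitting game and applications," *Int. J. Game Theory*, vol. 30, 2001.

[15] N. V. Krylov, "On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients," *Probab. Theory Related Fields*, vol. 117, 2000.

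[16] C. E. Shannon, "Communication theory of secrecy systems," *Bell Syst. Tech. J.*, vol. 28, 1949.

## Appendix A. Envelopes and Proof of Lemma 2

We first construct an envelope in which every split is charged a fee $\eta$.

**Lemma 4.** *Let $g$ be $L$-Lipschitz and $\eta\ge0$. There is an $L$-Lipschitz function $g^\eta\ge\operatorname{Vex}g$ with*

$$g^\eta=\min(g,\ \eta+\mathsf Mg^\eta).\tag{5}$$

*If $g$ is $q$-concave, so is $g^\eta$. Moreover, $g^0=\operatorname{Vex}g$.*

*Proof.* The operator $\mathsf M$ is monotone. It preserves $q$-concavity, since it takes a minimum of averages over a set that does not depend on $q$.

It also preserves Lipschitz constants, by the nonexpansiveness of splitting [14]. To see this, take a split of $p$ in block $j$ and another point $\tilde p$. A maximal coupling gives a stochastic matrix $R$ with

$$p^jR=\tilde p^j,\qquad 2\sum_xp^j(x)\big(1-R(x,x)\big)=\|p^j-\tilde p^j\|.$$

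Let $\tilde p_k$ have $j$th block $p_k^jR$ and agree with $\tilde p$ elsewhere. This is a split of $\tilde p$ with the same weights. Since $\|p_k^j-p_k^jR\|\le2\sum_xp_k^j(x)(1-R(x,x))$, we get $\sum_k\lambda_k\|p_k-\tilde p_k\|\le\|p-\tilde p\|$, as required.

Set $g_0=g$ and $g_{n+1}=\min(g,\eta+\mathsf Mg_n)$. These functions decrease, are $L$-Lipschitz, and lie above every $p$-convex minorant of $g$. They converge uniformly to a function $g^\eta$ satisfying (5). For $\eta=0$, (5) implies that $g^0$ is a $p$-convex minorant of $g$, so $g^0=\operatorname{Vex}g$. ∎

By symmetry, $\operatorname{Cav}$ also preserves Lipschitz constants.

*Proof of Lemma 2.* We use the extremal construction of [4]. Let $\mathcal F$ be the set of regular $q$-concave functions $f$ with $f\ge\operatorname{Vex}\max(r,f)$. It contains the constant $1$. Its pointwise infimum $v$ is regular and $q$-concave, and belongs to $\mathcal F$ by monotonicity.

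Let $v'=\operatorname{Vex}v$, which is regular and $q$-concave by Lemma 4. The function $\operatorname{Vex}\max(r,v')$ is $p$-convex and at most $v$, so it is at most $v'$. Thus $v'\in\mathcal F$, and $v'=v$. Hence $v$ is a $p$-convex minorant of $\max(r,v)$. Together with $v\in\mathcal F$, this gives the first equation in (4).

Let $v''=\operatorname{Cav}\min(r,v)$. It is regular and $q$-concave, and $v''\le v$.

- Where $r\le v$, we have $v''\ge r$. Hence $\operatorname{Vex}\max(r,v'')\le\max(r,v'')=v''$.
- Where $r>v$, we have $v''=v$. Hence $\operatorname{Vex}\max(r,v'')\le\operatorname{Vex}\max(r,v)=v''$.

Thus $v''\in\mathcal F$, and $v''=v$. ∎

## Appendix B. Proof of Lemma 3

If $\mathcal P$ is a point, then $v\ge r$ and we take $f=v$. Otherwise, fix a smooth probability density $\varphi$ on the affine hull of $\mathcal P$, compactly supported in the relative interior of $\mathcal P$. Put

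$$K=D\int\|\nabla^2\varphi\|_{\mathrm{op}},\qquad h=\frac{\delta^3}{48N_1},\qquad \eta=\frac{\delta h^2}{K}=:\kappa\delta^7 .$$

Let $g=v-\delta|p|^2$ and $f=g^\eta$. Both are 3-Lipschitz and $q$-concave. Since $v-D\delta$ is a $p$-convex minorant of $g$, we have $v-D\delta\le f\le g\le v$.

Where $f<g$, (5) gives (b). Suppose instead that $f(\bar p,q)=g(\bar p,q)$. We prove (a) at this point. Fix $q$ and omit it from the notation.

*Step 1: smoothing.* We mollify an approximately convex function, as in the error analysis of Bellman equations [15].

Let $\phi_j$ be the convex envelope of $f$ in block $j$. It is continuous, by the coupling in Lemma 4. By Carathéodory's theorem, it is an infimum over combinations of at most $D+1$ points, and each such combination is obtained by at most $D$ splits. Since $f\le\eta+\mathsf Mf$,

$$f=\phi_j+e_j,\qquad 0\le e_j\le D\eta .$$

Let $\xi$ have density $\varphi$. For a function $w$ on $\mathcal P$, put $w_h(p)=\mathbb E\,w((1-h)p+h\xi)$. Then

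$$|f_h-f|\le6N_1h=\delta^3/8,\tag{6}$$

and $(\phi_j)_h$ is convex in block $j$. With $d=\dim\mathcal P$,

$$(e_j)_h(p)=h^{-d}\int_{\mathcal P}e_j(y)\,\varphi\Big(\frac{y-(1-h)p}{h}\Big)\,dy .$$

Its second derivative along any Euclidean unit direction is at most $K\eta/h^2=\delta$ in absolute value. This holds for every $j$, so $f_h+\frac\delta2|p-\bar p|^2$ is $p$-convex.

*Step 2: comparison.* The function

$$\psi(p)=f_h(p)+\frac\delta2|p-\bar p|^2+\delta\big(|p|^2-|p-\bar p|^2\big)+\frac{\delta^3}{4}$$

is $p$-convex, because the term in parentheses is affine. By (6), $f\le g$ and $f(\bar p)=g(\bar p)$,

$$\psi(p)\le v(p)-\frac\delta2|p-\bar p|^2+\frac{3\delta^3}{8},\qquad \psi(\bar p)\ge v(\bar p)+\frac{\delta^3}{8}.\tag{7}$$

Suppose that $r(\bar p)>v(\bar p)+3D\delta$. If $|p-\bar p|\ge\delta$, then (7) gives $\psi(p)\le v(p)$. If $|p-\bar p|<\delta$, then $\|p-\bar p\|\le D\delta$. Since $r-v$ is 2-Lipschitz, $r(p)\ge v(p)+\delta\ge\psi(p)$.

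Thus $\psi\le\max(r,v)$ on $\mathcal P$. The operator $\operatorname{Vex}$ acts separately for each $q$, so (4) gives $\psi\le v$. This contradicts (7) at $\bar p$. Hence $r(\bar p)\le v(\bar p)+3D\delta\le f(\bar p)+4D\delta$. ∎

## Appendix C. Proof of Theorem 1

### A. A Common Induction

An *update* of $q$ is a finitely valued random point $q'\in\mathcal Q$ with independent blocks and mean $q$. Jensen's inequality, applied one block at a time, gives $\mathbb E\phi(q')\le\phi(q)$ for every $q$-concave $\phi$.

Consider functions $F_t:\mathcal P\times\mathcal Q\to[0,t]$, $t\ge0$, and the following two properties.

**(A)** For every $t\ge1$, every split of $p$, and all $q$-concave $\phi_0,\phi_1$ with $F_{t-1}(p_k,\cdot)\le\phi_k$,
$$F_t(p,\cdot)\le1+\lambda_0\phi_0+\lambda_1\phi_1 .$$

**(B$_{n,\ell}$)** For every $t\ge n+\ell$, with the supremum taken over updates of $q$,
$$F_t(p,q)\le\ell+n\,r(p,q)+\sup_{q'}\mathbb E\big[n\|q'-q\|+F_{t-n-\ell}(p,q')\big].$$

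**Lemma 5.** *Let $v$ be a solution for a regular $r$. Assume (A). Assume also either (B$_{1,0}$), or (B$_{n,\ell}$) for all $n\ge1$ and some $\ell$ depending only on the type sets. Then $F_T\le Tv+CT^{6/7}$.*

*Proof.* Let $E(T)=\max_{0\le t\le T}\sup(F_t-tv)$, so that $0\le E(T)\le T$. Put $t_0=\lfloor T/2\rfloor$ and $\delta=(\kappa t_0)^{-1/7}$. In the first case take $(n,\ell)=(1,0)$, and in the second take $n=\lceil1/\delta\rceil$. In both cases $\ell\le\ell n\delta$. For $T$ larger than a constant, $\delta\le1$ and $n+\ell\le t_0$.

Take $f$ from Lemma 3, put $\epsilon=(4D+1+\ell)\delta$, and define

$$\Phi_t(p,q)=t\big(f(p,q)+\epsilon\big)+\frac{nD}{\delta}\big(N_2-|q|^2\big)+E(t_0).$$

Each $\Phi_t$ is $q$-concave. Since $f+\epsilon\ge v\ge0$, the sequence $\Phi_t$ is nondecreasing, and $F_t\le\Phi_t$ for $t\le t_0$. We prove this inequality for $t_0<t\le T$ by induction.

At a point where (b) holds, property (A) gives

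$$F_t\le1+\Phi_{t-1}-(t-1)\kappa\delta^7\le\Phi_{t-1}\le\Phi_t .$$

At a point where (a) holds, we use

$$\|q'-q\|\le\delta+\frac D\delta|q'-q|^2,\qquad \mathbb E|q'|^2=|q|^2+\mathbb E|q'-q|^2 .$$

The variance terms cancel in (B$_{n,\ell}$), and $\mathbb Ef(p,q')\le f(p,q)$. Therefore

$$F_t\le\ell+n(f+4D\delta+\delta)+\Phi_{t-n-\ell}\le n(f+\epsilon)+\Phi_{t-n-\ell}\le\Phi_t .$$

This completes the induction. Since $f\le v$,

$$E(T)\le E(t_0)+T\epsilon+nDN_2/\delta\le E(\lfloor T/2\rfloor)+CT^{6/7}.$$

Iterating and summing the geometric series proves the lemma. ∎

### B. The Two Dynamic Programs

At a product belief, the pairs (type, action) of different players are independent under any prescriptions. Each block of the CIB is updated using only its player's action. Hence the next CIB $(p',q')$ has independent blocks and mean $(p,q)$.

Suppose Team 1 implements a split, with its other players taking fixed actions. For every $\gamma^2$, the stage cost is at most $1$ and the expected continuation is at most $\sum_k\lambda_k\mathbb E\phi_k(q')\le\sum_k\lambda_k\phi_k(q)$. Thus both $V^u$ and $V^l$ satisfy (A).

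Suppose Team 1 instead plays a mixed action $a$ that ignores types, so that $p'=p$. Let $b$ be the law of $U^2$ under $\gamma^2$. It is a product distribution, and the stage cost is

$$\mathbb E\,c(p,q',a,U^2)\le c(p,q,a,b)+\mathbb E\|q'-q\| .$$

In the upper DP, take $a$ attaining $r^u(p,q)$. In the lower DP, take $a$ to be a best response to $b$. This proves (B$_{1,0}$) for $V^u$ with $r^u$, and for $V^l$ with $r^l$. Lemma 5 gives the upper bounds in the two middle rows.

Now exchange the teams and replace $c$ by $1-c$. The lower DP of the new game has value $T-V^u_T$, and its lower non-revealing value is $1-r^u$. If $v$ is a solution for $r^u$, then $1-v$ is a solution for $1-r^u$ in the new game. The upper bound just proved therefore yields $V_T^u\ge Tv-CT^{6/7}$. The same argument applies to $V_T^l$.

These estimates hold for every solution, so the solutions in the middle rows are unique. Applying the third row to the merged game gives uniqueness of the solution $\hat v$ in the fourth row.

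### C. The Upper Value of the Merged Game

Let $\hat S_t(p,q)=S^u(\hat{\mathscr G}^t)$ for $(p,q)\in\mathcal P\times\hat{\mathcal Q}$. We claim that

$$|\hat S_T-T\hat v|\le CT^{6/7}.\tag{8}$$

The lower bound follows from (1) and Part B. For the upper bound, we verify the hypotheses of Lemma 5. Team 1 must now act without seeing the opponent's prescriptions.

*Property (A).* Team 1 implements the split. After signal $k$, it ignores the opponent's first action and uses an optimal strategy for $\hat S_{t-1}(p_k,q)$. A best response can be taken deterministic, so its first action is a function of its type. Its continuation after signal $k$ is therefore a strategy in the game with prior $(p_k,q)$. Thus $\hat S_t(p,q)\le1+\sum_k\lambda_k\hat S_{t-1}(p_k,q)$.

*Property (B$_{n,\ell}$).* Let $\ell=\lceil\log_2(|\mathcal X^2|+1)\rceil$ and $s=t-n-\ell$. We use vector payoffs as in [3], together with a public lottery that makes the set of such vectors convex.

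To an $s$-stage strategy $g^1$, associate $z\in\mathbb R^{\mathcal X^2}$, where $z(x)$ is the best payoff of type $x$ against $g^1$ when $X^1\sim p$. These vectors form a compact set $\mathcal Z$. The merged player optimizes separately for each type, so

$$\hat S_s(p,\tilde q)=\min_{z\in\mathcal Z}\langle\tilde q,z\rangle=\min_{z\in\operatorname{conv}\mathcal Z}\langle\tilde q,z\rangle\qquad\text{for all }\tilde q\in\hat{\mathcal Q}.\tag{9}$$

Let $a$ attain $r^u(p,q)$. Choose $z_\beta\in\operatorname{conv}\mathcal Z$ for every $\beta\in(\mathcal U^2)^n$, and write each $z_\beta$ as a convex combination of at most $|\mathcal X^2|+1$ points of $\mathcal Z$. Team 1 plays as follows.

1. It plays $a$ for $n$ stages and records the opponent's action sequence $\beta$.
2. Its first player draws an index using the weights for $z_\beta$, and announces it in binary over $\ell$ stages. Its teammates take fixed actions.
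3. The team plays the $s$-stage strategy associated with that index.

This is a behavioral strategy, since each bit can be drawn conditionally on the earlier public bits. The first two phases reveal nothing about $X^1$. At each stage $m\le n$, the pair $(X^1,U^1_m)$ has law $p\otimes a$ and is independent of $(X^2,U^2_m)$. If $\tau(\beta\mid x)$ is the law of $\beta$ given $X^2=x$, the total cost is therefore at most

$$\ell+\sum_{x,\beta}q(x)\,\tau(\beta\mid x)\Big[\sum_{m=1}^nc(p,x,a,\beta_m)+z_\beta(x)\Big].$$

Hence $\hat S_t(p,q)$ is at most the minimum over $(z_\beta)$ of the maximum of this expression over all kernels $\tau$. The expression is affine in each variable, and both range over compact convex sets. By the minimax theorem, we may choose $(z_\beta)$ after $\tau$.

For fixed $\tau$, let $q'$ be the law of $X^2$ given $\beta$. This is an update of $q$ in $\hat{\mathcal Q}$. By (9), the minimum over $(z_\beta)$ equals

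$$\ell+\mathbb E\Big[\sum_{m=1}^nc(p,q',a,\beta_m)+\hat S_s(p,q')\Big].$$

Finally, $c(p,q',a,\beta_m)\le r^u(p,q)+\|q'-q\|$. This proves (B$_{n,\ell}$), and Lemma 5 gives (8).

### D. Secret Pooling

The merged player can imitate any strategy of Team 2. So $S^u(\mathscr G^T)\le\hat S_T(p,q)$, and (8) gives the upper bound in the fourth row.

For the lower bound, we average over one-time pads [16]. Fix $g^1$ and assume $T>\ell$; smaller horizons are absorbed in $C$. Encode each $X^{2,j}$ as an $\ell$-bit string. Given a key $w=(w^j)_j$ of $\ell$-bit strings, let Player $j$ of Team 2 play the bits of $X^{2,j}\oplus w^j$ in the first $\ell$ stages.

Suppose first that $w$ is uniform. These actions are then fair bits, independent of $X$ and of Team 1's randomization. Given the public history $H$ of the first $\ell$ stages, the state has law $p_H\otimes q$, where

$$p_H^j(x)\ \propto\ p^j(x)\prod_{m=1}^{\ell}g^{1,j}_m\big(U_m^{1,j}\mid x,U^{1:2}_{1:m-1}\big).$$

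At each stage, conditionally on the past, the blocks of this belief are updated independently and keep their means. Since $\hat v$ is $p$-convex, $\mathbb E\,\hat v(p_H,q)\ge\hat v(p,q)$.

For each $H$, fix a deterministic best response of the merged player to the continuation of $g^1$, under the prior $(p_H,q)$. Every player of Team 2 can recover $X^2$ from $H$ and $w$, and can therefore play its component of this response. This defines a deterministic strategy $g^2_w$ in $\mathscr G^T$ for each fixed key $w$. Costs are nonnegative, so (8) gives

$$\mathbb E_wJ(g^1,g^2_w)\ge\mathbb E\,\hat S_{T-\ell}(p_H,q)\ge(T-\ell)\,\hat v(p,q)-CT^{6/7}.$$

Some fixed key achieves at least this average, so Team 2 needs no shared randomness. As $g^1$ was arbitrary, the fourth row follows. Exchanging the teams gives the first row. ∎

## Appendix D. Proof of Theorem 2

### A. A Best-informed Player Suffices

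Form $\mathscr H^T$ by deleting the types of all players of Team 2 except the best-informed one. On the support of the prior, the cost can be written in terms of the remaining types.

The merged versions of $\mathscr G^T$ and $\mathscr H^T$ agree, up to relabeling types and discarding types of probability zero. By Corollary 1,

$$S^u(\mathscr G^T)=S^u(\mathscr H^T)+O(T^{6/7}).$$

After Lemma 1 is applied to $\mathscr H^T$, the set $\mathcal Q$ has at most one nontrivial block. The last two systems in Theorem 1 then coincide, so

$$S^u(\mathscr H^T)=S^u(\mathscr H_e^T)+O(T^{6/7}).$$

On beliefs supported within the support of $\pi$, recursion (2) for $\mathscr H$ is the recursion for $\mathscr G$ with the maximum restricted to prescriptions that ignore the deleted types. By induction, $S^u(\mathscr H_e^T)\le S^u(\mathscr G_e^T)$. Together with (1), this proves Part 1.

### B. A Best-informed Player Is Necessary

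By Lemma 1, we may assume that $\pi$ is uniform on $\Omega^1\times\Omega^2$. Write $\Omega=\Omega^2$ and let $\nu^*$ be uniform on $\Omega$. For $\omega\in\Omega$, let $\omega^j$ denote the type of Player $j$. We construct a function that is concave along every individual player's signals but is not concave.

*Step 1: the function.* For each $j$, choose distinct $y_j,z_j\in\Omega$ at which Player $j$ has the same type. Choose $e\in\mathbb R^\Omega$ with distinct entries summing to zero and $|e|=1$. Write $d^\perp$ for the component of $d$ orthogonal to $e$. Consider the condition

$$d(y_j)\,\nu(z_j)=d(z_j)\,\nu(y_j)\quad\text{for some }j.\tag{10}$$

It fails for $\nu=\nu^*$ and $d=\pm e$. By compactness of the unit sphere, there is $\theta>0$ such that (10) and $|\nu-\nu^*|\le2\theta$ imply $|d^\perp|\ge\theta|d|$. Decrease $\theta$ so that $\nu^*\pm\theta e\in\Delta\Omega$. Define

$$\Psi(\nu)=\min\big(|\nu-\nu^*|^2,\theta^2\big)-\theta^{-2}\,|(\nu-\nu^*)^\perp|^2 .$$

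Then $\Psi(\nu^*)=0$ and $\Psi(\nu^*\pm\theta e)=\theta^2$.

Fix $j$ and $\mu\in\mathbb R_+^\Omega$. We claim that $\Psi$ is concave on the convex set

$$\Lambda=\{\nu\in\Delta\Omega:\ \nu(\omega)=\mu(\omega)\alpha(\omega^j)\text{ for some }\alpha\ge0\}.$$

The direction $d$ of a segment in $\Lambda$ satisfies (10) at every point $\nu$ of that segment. Where $|\nu-\nu^*|<2\theta$, both branches of $\Psi$ are therefore concave along the segment, and so is their minimum. Where $|\nu-\nu^*|>\theta$, only the second branch is active, and it is concave. These two open regions cover the segment, which proves the claim.

*Step 2: the game.* We have $\Psi=\Psi_1-\Psi_2$ for the convex functions

$$\Psi_1=|\nu-\nu^*|^2,\qquad \Psi_2=\big(|\nu-\nu^*|^2-\theta^2\big)_++\theta^{-2}|(\nu-\nu^*)^\perp|^2 .$$

Approximate them on $\Delta\Omega$, each within $\theta^2/8$, by maxima of finitely many linear functions, $\max_m\langle A_m,\nu\rangle$ and $\max_k\langle B_k,\nu\rangle$ respectively. Use at least two indices in each maximum.

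One player of Team 2 chooses $m$, and one player of Team 1 chooses $k$. All other players have two irrelevant actions. The cost is $A_m(X^2)-B_k(X^2)$.

*Step 3: the limits.* Apply Lemma 1 with the uniform product prior $(p^*,q^*)$. System (4) commutes with increasing affine maps, so we need not normalize the new cost. Put

$$Z(p,q)=\frac{p(\Omega^1)\,q(\Omega)}{p^*(\Omega^1)\,q^*(\Omega)},\qquad \nu_q=q(\cdot\mid\Omega).$$

Products with $Z$ are read as zero when $Z=0$. The non-revealing value has the form $r^u=Z\,R(\nu_q)$, where $|R-\Psi|\le\theta^2/4$.

On $\mathcal P\times\mathcal Q$, the function $Z\cdot(\Psi(\nu_q)+\theta^2/4)$ is $q$-concave. Indeed, as one block of $q$ varies, the restriction of $q$ to $\Omega$ varies linearly in the cone over some $\Lambda$. The degree-one homogeneous extension of a concave function on $\Lambda$ is concave on that cone.

This function lies above $r^u$, and hence above $v=\operatorname{Cav}\min(r^u,v)$. Evaluating at $(p^*,q^*)$ gives

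$$\lim S^u(\mathscr G_e^T)/T\le\theta^2/4 .$$

On $\mathcal P\times\hat{\mathcal Q}$, the function $r^u$ is affine in each block of $p$. Hence $\hat v=\operatorname{Vex}\max(r^u,\hat v)\ge r^u$. Extend $e$ by zero outside $\Omega$, and let $q_\pm=q^*\pm q^*(\Omega)\,\theta e$. By concavity of $\hat v$ on $\hat{\mathcal Q}$,

$$\lim S^u(\mathscr G^T)/T=\hat v(p^*,q^*)\ge\tfrac12r^u(p^*,q_+)+\tfrac12r^u(p^*,q_-)\ge3\theta^2/4 .$$

The limits differ by at least $\theta^2/2$. ∎

## Appendix E. Proof of Theorem 3

Let $\mathcal R\subset\mathbb R^4$ be the set of quadruples of limits of games with two players per team and costs in $[0,1]$. We first show that $\mathcal R$ is convex.

Take two such games. Give each player the product of its two action sets, and let each game's cost use only its own component. This changes neither non-revealing value. By Lemma 1 and Theorem 1, it changes none of the limits.

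Now select the first game with probability $\lambda$ and the second otherwise, and include the selection in every player's type. A team strategy is then a pair of strategies, one for each game. So $S^u(\mathscr G^T)$ and $S^l(\mathscr G^T)$ are the corresponding weighted averages.

A prescription is likewise a pair of prescriptions. For beliefs $\pi_1,\pi_2$ belonging to the two games, induction in (2) gives

$$V_t^u\big(\lambda\pi_1+(1-\lambda)\pi_2\big)=\lambda V_t^u(\pi_1)+(1-\lambda)V_t^u(\pi_2)\qquad\text{for all }\lambda\in[0,1].$$

Indeed, by the induction hypothesis, the objective in (2) is the weighted sum of two objectives with separate decision variables. The same holds for $V_t^l$. Hence $\mathcal R$ is convex.

Constant costs give $(0,0,0,0)$ and $(1,1,1,1)$. By Section V, the closure of $\mathcal R$ contains $(0,0,0,1)$ and $(0,0,1,1)$. Exchanging the teams and replacing $c$ by $1-c$ in the first example adds $(0,1,1,1)$. These five points are the vertices of the simplex $\{0\le s_1\le s_2\le s_3\le s_4\le1\}$. A convex subset of $\mathbb R^4$ contains the interior of its closure, so $\mathcal R$ contains the interior of this simplex. ∎
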